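# Trading Median Error against Randomization Interval Width on Every Dataset

Claude

*Autonomous unpublished manuscript*

## Abstract

A randomization interval (RI) tells an analyst how far a differentially private (DP) median may be from the true one. The PostRI mechanism of Humphries et al. is private and fails with probability at most $\beta$, but its interval can be too wide by a factor almost linear in the domain size. We propose CapRI, which loses no factor depending on the domain size, the dataset size or $\epsilon$. For any $A\ge1$ and on every dataset, its expected median error is $O(A)$ times that of the exponential mechanism run with the *entire* budget. Its expected width is $O(\ln^3(1/\beta))\cdot\max\{1,(\beta A^8)^{-1/7}\}$ times that of the best valid $\epsilon$-DP interval for that dataset. We prove that this trade-off is optimal up to the logarithmic factor. A variant has expected width within an absolute constant of the best possible.

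## 1 Introduction

An analyst who receives a private statistic needs to know how much of it is noise. For a count, the noise distribution is public and answers this question. For a median, the error depends on the spacing of the records, so the error bar must also be computed privately.

Sun, Dong and Yi [2] estimate two endpoints and report their average. Humphries, Li, Zhang, Knopf and He [1] observe that this average can be a poor median. Their mechanism, PostRI, releases a median first and spends the remaining budget on a radius. They prove privacy and coverage, and sketch a worst-case bound on the width in ranks.

Both methods reach order $\epsilon^{-1}\ln(N/\beta)$ ranks away from the median, where $N$ is the domain size. In the data domain, this can make PostRI's interval $\Omega(N/\log N)$ times wider than necessary. Its default budget split can also multiply the median error by $\Omega(N)$ (Appendix B).

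We introduce CapRI, which removes both dependences on $N$, and we determine how much conflict between the two goals remains. Keeping the accuracy of the full-budget exponential mechanism, up to a constant, costs a factor $\beta^{-1/7+o(1)}$ in width, and no mechanism can pay less. Theorems 4 and 5 give the whole trade-off. The constants in Theorem 4 are very large, so we also give a replacement for PostRI's second stage with a small explicit constant (Theorem 1).

## 2 Background

**Definition 1 (Differential Privacy [4]).** A mechanism $M$ is $\epsilon$-DP if $\Pr[M(D)\in O]\le e^\epsilon\Pr[M(D')\in O]$ for every event $O$ whenever $D'$ is obtained by replacing one record of $D$.

If $k$ records are replaced, we say the datasets are at distance $k$, and the factor becomes $e^{\epsilon k}$.

Let $R(y)$ be the number of records that are at most $y$. The exponential mechanism [3] for the median samples $y\in[0,N)$ with density proportional to $e^{-\epsilon|R(y)-n/2|/2}$. Rounding down gives the version in [1], apart from the endpoint $N$.

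### 2.1 Problem Setup

A dataset $D$ has $n$ records in $\{0,\dots,N\}$, and ties are allowed. We take $n$ odd, so the median $m$ is unambiguous.

**Definition 2 (Valid RI).** A mechanism with output $(l,o,u)$ is *valid* if $\Pr[m\notin[l,u]]\le\beta$ on every dataset. The value $o$ is its median estimate.

We use two benchmarks for each dataset.

- $\mathrm{err}(D)$ is the expected absolute error of the exponential mechanism with budget $\epsilon$.
- $\mathrm{OPT}(D)$ is the infimum of $\mathbb E[u-l]$ on $D$ over all valid $\epsilon$-DP mechanisms, including those designed for $D$.

A *rank function* is a nondecreasing, right-continuous function $F$ with finitely many steps that is $-\infty$ below $0$, finite on $[0,N)$, and $+\infty$ from $N$ on. The rank function of $D$ equals $\epsilon(R-n/2)$ on $[0,N)$. For real $v$ and $y$, put
$$x(v)=\min\{z:F(z)\ge v\},\qquad \rho(v)=(x(v)-x(-v))_+,$$
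$$\rho_y(v)=\max\{0,\ x(v)-y,\ y-x(-v)\}.$$
Then $m=x(0)$ and $\rho_y\le\rho+|y-m|$. Throughout, $\xi$ is a standard exponential random variable.

## 3 CapRI

We first describe the sampling rule. We apply it to a median that has already been released, and then to the joint choice of median and interval. We finish with the accuracy parameter. Proofs are in Appendix A.

### 3.1 Capped Sampling

Dividing weights by their sum can double the privacy loss, and we cannot afford any constant-factor loss in $\epsilon$. We therefore normalize by lowering only the largest weights.

Fix a public measure $\mu$. A $\mu$-integrable weight $w$ with values in $[0,1]$ is *admissible* if some cap $t\in(0,1]$ satisfies
$$\int\min(t,w)\,d\mu=1,\qquad t\,\mu\{w\ge t\}\ge\tfrac12 .$$
*Capped sampling* draws from the density $\min(t,w)$.

**Lemma 1.** Let $(w_\tau)_{0\le\tau\le\epsilon}$ be admissible weights with $w_\tau\le e^{|\tau-\tau'|}w_{\tau'}$ for all $\tau,\tau'$. Then the capped densities of $w_0$ and $w_\epsilon$ are within a factor $e^\epsilon$ of each other.

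### 3.2 RI for a Released Median

Given an exponent $a>0$ and a level $K$, define
$$T(b)=\sup_{v:\,\rho(v)>b}e^{K-v}\big(\rho(v)/b\big)^a,$$
where an empty supremum is $0$. Define $T_y$ in the same way from $\rho_y$. A value $T_y(b)>1$ indicates that $b$ is too small a radius around $y$.

Let $o\in[0,N]$ be public, and let $\epsilon$ be the budget for the radius. Set $K=\ln\frac1{2\beta}-\frac\epsilon2$ and $L=e^{2/a}$. Draw $b>0$ by capped sampling with
$$d\mu=\frac a2\,\frac{db}b,\qquad w(b)=\min\{1,\ 1/T_o(b),\ T_o(b/L)\}.$$

**Theorem 1.** Let $\beta\le1/2$. For every $o$ and $a$, the radius $b$ is $\epsilon$-DP, and $\Pr[|o-m|>b]\le\beta$ on every dataset. If $a=2/3$ and $b'$ is any radius with these two properties, then on every dataset
$$\mathbb E\,b\le 2e^3\cosh^2(\epsilon/2)\;\mathbb E\,b' .$$
The factor is below $52$ for $\epsilon\le1$.

### 3.3 Joint RI Mechanism Design

A two-stage method must split the budget. To avoid this, we select the median and the interval in one draw. From now on $\epsilon\le1$ and $\beta\le1/8$.

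The mechanism has an accuracy parameter $A\ge100$; smaller values are replaced by $100$. Put
$$G(A,\beta)=\max\{1,(\beta A^8)^{-1/7}\},\qquad e^K=c_1\,G(A,\beta)\,\frac{\ln^2(1/\beta)}\beta, \tag{1}$$
where $c_1$ is a large absolute constant. Set $a=3/4$, $\ell=200$, $L=e^\ell$ and $H=4\ln A$.

**Location.** For an interval $J=[y,y+s]$, an exponent $p$ and a level $h\ge0$, let
$$U_+=\sup_v e^{h-v}\Big(\frac{(x(v)-y-s)_+}{s}\Big)^p,\qquad U_-=\sup_v e^{h-v}\Big(\frac{(y-x(-v))_+}{s}\Big)^p,$$
$$\Pi_{p,h}(y,s)=\frac1{\max(1,U_+)\max(1,U_-)} .$$
Replacing a record moves $U_+$ and $U_-$ in opposite directions, so the two penalties together cost the privacy of one.

**Length.** Let
$$\sigma=\sup_v e^{-v/4}\rho(v),\qquad \Gamma(s)=\min\{1,\ T(s/L),\ (LA\sigma/s)^4\}.$$
This factor suppresses lengths that are too large for either benchmark.

**Concentration.** For $y\in[0,N)$, let
$$B=\int_y^{y+b/L}e^{-(F(z)-F(y))/2}\,dz,\qquad Q(y,s,b)=\min\{1,3s/B\}^2 .$$
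For other $y$, let $Q=1$. This factor limits the number of precise estimates that can accompany an overly wide interval.

There are two kinds of candidates. Write $d\nu=dy\,ds/s^2$ for $y\in\mathbb R$ and $s>0$.

- A *coarse* candidate $(y,s)$ releases $(y,\ y+s/2,\ y+s)$. Its measure is $(2/\ell)\,d\nu$, and its weight is
$$w=\min\{\Gamma(s),\ 1/T(s),\ \Pi_{3/4,K}(y,s)\}.$$
- A *fine* candidate $(y,s,b)$, with $0<b\le Le^Ks$, releases $(y-b,\ y,\ y+b)$. Its measure is $(2/\ell^2)\,d\nu\,db/b$, and its weight is
$$w=\min\Big\{\Gamma(s),\ \Big(\frac s{A\sigma}\Big)^4,\ \Pi_{4,H}(y,s),\ \frac1{T_y(b)},\ Q\cdot\min\{1,T_y(b/L)\}\Big\}.$$

CapRI draws one candidate from the disjoint union by capped sampling. We also allow $A=\infty$. In that case there are no fine candidates, the last term of $\Gamma$ is dropped, and $e^K=c_1/\beta$.

**Theorem 2.** The weight $w$ is admissible, and CapRI is $\epsilon$-DP.

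**Theorem 3.** CapRI is valid.

**Theorem 4 (Main).** There is an absolute constant $c$ such that the following hold for all $n$, $N$, $\epsilon\le1$, $\beta\le1/8$ and every dataset $D$.

(a) For $1\le A<\infty$,
$$\mathbb E|o-m|\le cA\,\mathrm{err}(D),\qquad \mathbb E[u-l]\le c\ln^3(1/\beta)\,G(A,\beta)\,\mathrm{OPT}(D).$$

(b) For $A=\infty$,
$$\mathbb E|o-m|\le c\beta^{-1/4}\mathrm{err}(D),\qquad \mathbb E[u-l]\le c\,\mathrm{OPT}(D).$$

### 3.4 Hyperparameter Selection

The parameter $A$ takes the place of PostRI's budget split. Lowering it improves the median guarantee and weakens the width guarantee through $G$. Every mechanism faces this trade-off.

**Theorem 5.** There is an absolute constant $c'>0$ such that for all $\epsilon\le1$, $\beta\le1/8$ and $A\ge1$, some $n$ and $N$ have the following property. If a valid $\epsilon$-DP mechanism satisfies $\mathbb E|o-m|\le A\,\mathrm{err}(D)$ on every dataset, then on some dataset
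$$\mathbb E[u-l]\ge c'\,G(A,\beta)\,\mathrm{OPT}(D).$$

In particular, a constant ratio for the width forces a ratio $\Omega(\beta^{-1/8})$ for the median error.

## 4 Numerical Comparison

The following figures are calculated, not measured. We use the parameters of [1]: $N=10^8$, $\beta=0.01$, and budget $1/2$ for each stage. The dataset is $\{0,\dots,N\}$, and both methods release the same median. Appendix B gives the calculation.

| Second stage | Radius |
|---|---|
| PostRI | target of about 188 |
| Theorem 1 with $a=\ln 50$ | expectation below 24 |

## 5 Concluding Remarks

At any fixed confidence level, one private release matches both the full-budget median and the narrowest valid interval on every dataset, up to constants. As $\beta\to0$, the two goals conflict at the rate $G(A,\beta)$.

A gap of $\ln^3(1/\beta)$ remains between our bounds. The joint mechanism is a theoretical result: its constants are far too large for practice, and we make no claim about its running time.

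## References

[1] T. Humphries, T. Li, S. Zhang, K. Knopf, X. He. Interpreting the error of differentially private median queries through randomization intervals. arXiv:2604.07581, 2026.

[2] D. Sun, W. Dong, K. Yi. Confidence intervals for private query processing. *PVLDB* 17(3), 2023.

[3] F. McSherry, K. Talwar. Mechanism design via differential privacy. *FOCS*, 2007.

[4] C. Dwork, A. Roth. *The Algorithmic Foundations of Differential Privacy*. 2014.

[5] H. Asi, J. Duchi. Near instance-optimality in differential privacy. arXiv:2005.10630, 2020.

[6] H. Asi, J. Duchi, S. Haque, Z. Li, F. Ruan. Universally instance-optimal mechanisms for private statistical estimation. *COLT*, 2024.

[7] D. Durfee. Unifying Laplace mechanism with instance optimality in differential privacy. arXiv:2505.02798, 2025.

[8] J. Awan, A. Slavković. Differentially private inference for binomial data. *J. Privacy and Confidentiality*, 2020.

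[9] V. Karwa, S. Vadhan. Finite sample differentially private confidence intervals. *ITCS*, 2018.

[10] J. Drechsler, I. Globus-Harris, A. McMillan, J. Sarathy, A. Smith. Nonparametric differentially private confidence intervals for the median. *J. Survey Statistics and Methodology*, 2022.

[11] S. Pandey, P. Sarkar, P.-L. Loh, D. Mukherjee. One-shot private confidence regions via resampling. arXiv:2610.08460, 2026.

[12] K. Nissim, S. Raskhodnikova, A. Smith. Smooth sensitivity and sampling in private data analysis. *STOC*, 2007.

[13] H.-Y. Park, S. Asoodeh, S.-H. Lee. Exactly minimax-optimal locally differentially private sampling. *NeurIPS*, 2024.

[14] J. Pratt. Length of confidence intervals. *JASA*, 1961.

[15] M. Hardt, K. Talwar. On the geometry of differential privacy. *STOC*, 2010.

## A Proofs

A capped density is at most $w$. We therefore bound probabilities and expectations by integrals of $w$.

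### A.1 Proof of Lemma 1

Take two members $w,w'$ at parameter distance $\delta<\ln2$, with caps $t<t'$. Let $E=\{w'\ge t'\}$ and $\alpha=t'\mu(E)\ge1/2$. The density $\min(t,w)$ is at most $t$ on $E$ and at most $e^\delta w'$ elsewhere. Hence
$$1\le\alpha\,t/t'+(1-\alpha)e^\delta\le\tfrac12(t/t'+e^\delta),$$
so $t'/t\le(2-e^\delta)^{-1}$.

Divide $[0,\epsilon]$ into $k$ equal steps. The caps at the two ends differ by a factor at most $(2-e^{\epsilon/k})^{-k}$, which tends to $e^\epsilon$. Both arguments of $\min(t,w)$ therefore change by a factor at most $e^\epsilon$. ∎

We apply the lemma along the segment joining the rank functions of two neighbouring datasets. Two rank functions at parameter distance $\delta$ on this segment satisfy
$$F'=F+\delta\big(\mathbf 1_{[d,\infty)}-\mathbf 1_{[d',\infty)}\big) \tag{2}$$
for some $d,d'$. Then $x(v-\delta)\le x'(v)\le x(v+\delta)$. Thus $\rho'(v)\le\rho(v+\delta)$ and $\rho_y'(v)\le\rho_y(v+\delta)$, and likewise with the roles exchanged. Shifting $v$ in each supremum shows that
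$$T,\ T_y,\ \sigma^4,\ U_+,\ U_-\ \text{ each change by a factor in }[e^{-\delta},e^\delta]. \tag{3}$$

### A.2 Proof of Theorem 1

We need two lemmas. Put $b^*=\sup_v\rho(v)\min\{1,e^{(K-v)/a}\}$, and define $b_y^*$ in the same way from $\rho_y$.

**Lemma 2.** The following hold, and also hold with $T_y,\rho_y,b_y^*$.

(i) The function $b^aT(b)$ is nonincreasing. We have $T(b)\ge(b^*/b)^a$ for $b<b^*$, and $T(b)\le(b^*/b)^a$ for $b\ge b^*$.

(ii) If $a<1$, then $\int_0^\infty\min\{1,T(b)\}\,db\le\mathbb E\rho(K+\xi)/(1-a)$.

*Proof.* The set over which the supremum is taken shrinks as $b$ grows. Also, $T(b)\le1$ exactly when $b\ge b^*$. These two facts give (i).

For (ii), let $W=\rho(K+\xi)$. Since $\Pr[W\ge\rho(v)]\ge\min\{1,e^{K-v}\}$, we have
$$\min\{1,T(b)\}\le\mathbb E\big[(W/b)^a\mathbf 1_{W>b}\big].$$
Integrating over $b$ gives the claim. ∎

**Lemma 3.** Let $\kappa=2\cosh^2(\epsilon/2)$ and $0<\gamma\le1/2$. Suppose an $\epsilon$-DP mechanism gives an event probability at least $1-\gamma$ on a dataset within distance $k$ of $D$. Then its probability on $D$ is at least $\kappa^{-1}\min\{1,e^{-\epsilon k}/(2\gamma)\}$.

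*Proof.* Apply privacy to the complement for $j\le k$ steps, and then to the event for $k-j$ steps. This gives the lower bound $e^{-\epsilon(k-j)}(1-\gamma e^{\epsilon j})$.

Let $j\ge0$ be the least integer with $z:=\gamma e^{\epsilon j}\ge1/(1+e^\epsilon)$. Then $z\le e^\epsilon/(1+e^\epsilon)$, so $z(1-z)\ge1/(2\kappa)$. If $j\le k$, the bound equals $e^{-\epsilon k}z(1-z)/\gamma$, which suffices. Otherwise, using $k$ in place of $j$ gives at least $1/2\ge1/\kappa$. ∎

*Privacy.* Take any rank function. By Lemma 2(i), $w$ is integrable and equals $1$ on $(b_o^*,Lb_o^*)$, which has measure $1$. So a normalizing cap $t\le1$ exists, and $\{w\ge t\}$ has probability at least $t$.

The set $\{w<t\}$ consists of a lower ray ending at some $b_1$ and an upper ray starting at some $b_2$. Monotonicity of $b^aT_o(b)$ gives $w\le t(b/b_1)^a$ on the first and $w\le t(b_2/b)^a$ on the second. Each ray therefore has probability at most $t/2$, so $w$ is admissible. Privacy follows from (3) and Lemma 1.

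*Coverage.* For a dataset, $x(v)=m$ when $|v|<\epsilon/2$. Hence $T_o(b)\ge(|o-m|/b)^a/(2\beta)$ for $b<|o-m|$. Integrating $1/T_o$ against $\mu$ over this range gives at most $\beta$.

*Width.* Let $W=\rho_o(K+\xi)$. For $a=2/3$, Lemma 2(ii) gives
$$\mathbb E\,b\le\frac{aL}{2(1-a)}\,\mathbb EW=e^3\,\mathbb EW. \tag{4}$$

Fix $r>0$ with $o-r$ not an integer, and let $\phi=\min\{F(o+r),-F(o-r)\}$. Then $\Pr[W>r]=\min\{1,e^{K-\phi}\}$, which is zero if $\phi=\infty$. Otherwise $\phi=\epsilon(k-\frac12)$ for an integer $k$, and the probability is $\min\{1,e^{-\epsilon k}/(2\beta)\}$.

Moving $\max(k,0)$ records to $N$ or to $0$ puts the median more than $r$ away from $o$. On that dataset, $b'>r$ with probability at least $1-\beta$. Lemma 3 gives $\Pr[b'>r]\ge\Pr[W>r]/\kappa$ on $D$. Thus $\mathbb EW\le\kappa\,\mathbb Eb'$. ∎

### A.3 Proof of Theorem 2

Let $\Delta$ denote the distance from $m$ to $J=[y,y+s]$. We take $c_1\ge400$, so $e^K\ge400$. All estimates in this subsection hold for every rank function.

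**Lemma 4.**

(i) If $J\supseteq[x(-h),x(h)]$ and $s\ge\rho(v)e^{(h-v)/p}$ for all $v\ge h$, then $\Pi_{p,h}=1$.

(ii) Suppose $\Delta>0$, and let $z$ be halfway between $m$ and $J$. Then
$$\Pi_{p,h}\le e^{-h}(s/\Delta)^p\qquad\text{and}\qquad\Pi_{p,h}\le e^{-|F(z)|}(2s/\Delta)^p.$$

(iii) The intervals with $\Delta>0$ and $\Pi_{3/4,K}>0$ split into classes $\mathcal B_0,\mathcal B_1,\dots$ such that $\Delta\le\rho(i+1)$ on $\mathcal B_i$ and
$$\int_{\mathcal B_i}\Pi_{3/4,K}\,d\nu\le150\,e^{-K-i/2}.$$
These integrals sum to at most $400e^{-K}$.

*Proof.* (i) In $U_\pm$, the terms with $v\le h$ vanish. The others are at most $e^{h-v}(\rho(v)/s)^p\le1$.

(ii) The first bound uses $v=0$. For the second, if $J$ is left of $m$, let $v\downarrow F(z)$ in $U_+$. If $J$ is right of $m$, let $-v\uparrow F(z)$ in $U_-$.

(iii) Consider intervals left of $m$. If $y+s<0$, then $U_+=\infty$. Otherwise, assign $J$ to the class $i$ with $y+s\in[x(-i-1),x(-i))$. Let $g$ be the length of this range, and let $t=x(-i)-y-s$. Taking $v=-i$ and $v=i+1$ gives
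$$U_+\ge e^{K+i}(t/s)^{3/4},\qquad U_-\ge e^{-i}\big((g-t-s)_+/s\big)^{3/4}.$$
The first inequality bounds the contribution of $s>g$ by $16e^{-K-i}$.

For $s\le g$, we also use
$$1/\max(1,U_-)\le e^{i/2}\big(2s/(g-t)\big)^{3/8}.$$
This is trivial if $g-t\le2s$. Otherwise it follows from $\max(1,U_-)\ge\sqrt{U_-}$. The contribution of $s\le g$ is then at most
$$2^{3/8}e^{-K-i/2}\int_0^g s^{-7/8}ds\int_0^g t^{-3/4}(g-t)^{-3/8}dt\le59\,e^{-K-i/2}.$$
Intervals right of $m$ are treated symmetrically, with $y\in(x(i),x(i+1)]$. ∎

**Admissibility.** Call $P$ a *window* on $(s_1,s_2)$ if $P=1$ on this possibly empty range and $0\le P(s)\le\min\{1,s/s_1,s_2/s\}^{3/4}$ everywhere. Its *span* is $(\ln(s_2/s_1))_+$. For $\theta>0$,
$$\int P^\theta\,ds/s\le\text{span}+8/(3\theta). \tag{5}$$

Let $\bar s=L\min\{b^*,A\sigma\}$. By Lemma 2(i), the following are windows:

- $P_0(s)=\min\{\Gamma(s),1/T(s)\}$ on $(b^*,\bar s)$, with span $\ell_0$;
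- $P_1(s)=\min\{\Gamma(s),(s/(A\sigma))^4\}$ on $(A\sigma,\bar s)$, with span $\ell_1$;
- $S_y(b)=\min\{1,1/T_y(b),T_y(b/L)\}$ on $(b_y^*,Lb_y^*)$, with span $\ell$.

Note that $\max(\ell_0,\ell_1)=\ell$.

*Coarse candidates.* By Lemma 4(i), $w=1$ if $b^*<s<\bar s$ and $J\supseteq[x(-K),x(K)]$. Since $\rho(K)\le b^*$, these candidates have $\nu$-measure at least $\ell_0-1$. By (5) and Lemma 4(iii), $\int w\,d\nu\le\ell_0+8/3+1$. So coarse candidates with $w<1$ carry $\mu$-weight at most $0.05$.

*Fine candidates.* Suppose that $A\sigma<s<\bar s$, that $y<x(-H)$ and $y+s\ge x(H)$, and that $b_y^*<b<Lb_y^*$. We check that this is a candidate of weight $1$.

- Since $b^*\le e^{K/4}\sigma$, we have $b\le L(s+e^{K/4}\sigma)\le Le^Ks$.
- Lemma 4(i) gives $\Pi_{4,H}=1$.
- If $y\in[0,N)$, then $F(y)<0$ gives
$$B\le s+\int e^{-|F|/2}=s+\tfrac12\int_0^\infty\rho(v)e^{-v/2}dv\le s+2\sigma\le3s.$$
Hence $Q=1$.

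As $\rho(H)\le A\sigma$, these candidates have measure at least $(\ell_1-1)\ell$ under $d\nu\,db/b$.

By Lemma 4(ii), every fine candidate satisfies
$$w\le\min\{P_1(s),P_2,S_y(b)\},\qquad P_2=\min\{1,s/(A\Delta)\}^4. \tag{6}$$
Bound the minimum by the geometric mean. Using $\int P_2^{1/3}dy=s(1+8/A)$ and (5), we get
$$\int w\,d\nu\,db/b\le(\ell_1+8)(1+8/A)(\ell+8).$$
Now subtract $(\ell_1-1)\ell$ and multiply by $2/\ell^2$. Since $\ell_1\le\ell=200$ and $A\ge100$, fine candidates with $w<1$ carry $\mu$-weight at most $0.35$.

Altogether $w$ is integrable, $\mu\{w=1\}\ge1$, and $\int_{w<1}w\,d\mu\le1/2$. So $w$ is admissible.

**Privacy.** Consider a change of the form (2). By (3), only the two products in the weights need checking.

Since $F'-F$ has one sign, so does $x'-x$. Thus $U_+$ and $U_-$ move in opposite directions, and $\Pi_{p,h}$ changes by a factor at most $e^\delta$.

Each factor of $Q\cdot\min\{1,T_y(b/L)\}$ grows by a factor at most $e^\delta$. We show that they cannot both grow.

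- If $d\notin(y,y+b/L]$, none of the differences $F(z)-F(y)$ in $B$ increases. So $Q$ does not increase.
- If $d\in(y,y+b/L]$, then $F'\ge F$ on $[y+b/L,\infty)$ and $F'\le F$ on $(-\infty,y]$. Hence $\rho_y'(v)\le\rho_y(v)$ whenever $\rho_y'(v)>b/L$. So $T_y(b/L)$ does not increase.

The same holds with $F$ and $F'$ exchanged, and Lemma 1 applies. ∎

### A.4 Proof of Theorem 3

From here on, implied constants may depend on the fixed number $L$. In this subsection they do not depend on $c_1$.

By Lemma 4(iii), failing coarse candidates have probability at most $400e^{-K}$. This settles $A=\infty$. For fine candidates we need a volume bound.

**Lemma 5.** For every integer $j\ge1$,
$$\nu\{\min(P_1,\Pi_{4,H})\ge e^{-j}\}=O\big(j^2+je^{j/8}/A\big).$$

*Proof.* The condition on $P_1$ confines $\ln s$ to a range of length $O(j)$. So the intervals $J$ within distance $s$ of one of $x(-j),\dots,x(j)$ have measure $O(j^2)$.

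Any other interval outside $[x(-j),x(j)]$ has $\Pi_{4,H}<e^{-j}$, as we see by taking $v=-j$.

Each remaining interval lies in one of the $2j$ ranges $(x(i),x(i+1))$, at distances $t_1,t_2>s$ from its left and right ends. Let $g$ be the length of the range. Taking $v=i+1$ in $U_+$ and $v=-i$ in $U_-$ gives
$$U_+U_-\ge e^{-1}A^8(t_1t_2/s^2)^4.$$
Since $t_2\ge(g-t_1)/2$, the condition $\Pi_{4,H}\ge e^{-j}$ forces
$$s\ge Ae^{-(j+1)/8}\sqrt{t_1(g-t_1)/2}.$$
Integrating $ds/s^2$ and then $dt_1$ gives at most $\sqrt2\,\pi e^{(j+1)/8}/A$ for each range. ∎

A fine candidate fails when $b<|y-m|$. In that case $T_y(b)\ge e^K(|y-m|/b)^{3/4}$. If also $w\ge e^{-j}$, then $j\ge K$, and for each $y$ the value $\ln b$ lies in a range of length $\frac43(j-K)$. Summing over integer levels bounds the probability of a failing fine candidate by
$$\sum_{j\ge K}e^{1-j}(j-K)\,O\big(j^2+je^{j/8}/A\big)=O\big(K^2e^{-K}+Ke^{-7K/8}/A\big).$$

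By (1), $K\le(4+\ln c_1)\ln(1/\beta)$ and $(G/\beta)^{7/8}\ge1/(A\beta)$. The total failure probability is therefore $O(\beta\,c_1^{-7/8}\ln^2c_1)$. This is at most $\beta$ for a large absolute constant $c_1$. ∎

### A.5 Proof of Theorem 4

For $v\ge0$, the set $\{-v\le F<v\}$ is an interval of length $\rho(v)$. Hence
$$\Psi:=\mathbb E\rho(K+\xi)=\int\min\{1,e^{K-|F(y)|}\}\,dy\ \ge\int e^{-|F|}. \tag{7}$$
By Lemma 2(ii), both $\int\min(1,T)$ and $\int\Gamma$ are $O(\Psi)$.

**Lemma 6.** We have $\Psi\le42\beta e^K\,\mathrm{OPT}(D)$ and $\sigma\le4\,\mathrm{err}(D)$.

*Proof.* Fix a valid $\epsilon$-DP mechanism and $y\in[0,N)$. Replacing at most $|F(y)|/\epsilon+\frac12$ records gives a dataset with $R(y)=(n+1)/2$. Its median is at most $y$, and a neighbour has median above $y$. On this dataset,
$$\Pr[y\notin[l,u]]\le(1+e^\epsilon)\beta\le4\beta.$$
By Lemma 3, on $D$ we have $\Pr[y\in[l,u]]\ge\frac13\min\{1,e^{-|F(y)|}/(14\beta)\}$. Integrating over $y$ proves the first claim.

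For the second, let $Z=\int e^{-|F|/2}$ and $I=\int|y-m|e^{-|F(y)|/2}dy$. Since $e^{-|F|/2}\le1$, we have $I\ge Z^2/4$. Therefore $\mathrm{err}(D)=I/Z\ge\sqrt I/2$. Restricting the integral to $\{-v\le F<v\}$ gives $I\ge e^{-v/2}\rho(v)^2/4$ for every $v\ge0$. ∎

**Median error.** Both kinds of candidates have $|o-m|\le s+\Delta$.

Coarse candidates with $\Delta\le s$ contribute at most $6\int\Gamma$. This is $O(A\sigma)$ for finite $A$. For $A=\infty$, it is $O(\Psi)=O(e^{K/4}\sigma)=O(\beta^{-1/4}\sigma)$. By Lemma 4(iii), the other coarse candidates contribute $O(\sum_ie^{-i/2}\rho(i+1))=O(\sigma)$.

For fine candidates, (6) gives $w\le P_1^{1/3}P_2^{7/12}S_y^{1/12}$. We have
$$\int S_y^{1/12}\frac{db}b=O(1),\qquad\int(s+\Delta)P_2^{7/12}dy=O(s^2),\qquad\int P_1^{1/3}ds\le4LA\sigma .$$
So they contribute $O(A\sigma)$. Lemma 6 now gives both error bounds.

**Width of coarse candidates.** Those with $\Delta\le s$ contribute at most $3\int\Gamma=O(\Psi)$. For $\Delta>s$, use the second bound of Lemma 4(ii) together with
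$$\int_0^\Delta s\,(2s/\Delta)^{3/4}\,ds/s^2=O(1).$$
Integrating over $\Delta$ on both sides of $m$ gives $O(\int e^{-|F|})=O(\Psi)$. With Lemma 6, this completes part (b).

**Width of fine candidates.** We show that $\int w\,d\nu\,db=O(K\Psi)$. Write $r=b/L$.

*Case $r\le2|y-m|$.* Here $b\le2L(s+\Delta)$, so the contribution is at most
$$2L\int(s+\Delta)\min\{\Gamma(s),\Pi_{4,H}\}\,d\nu .$$
The part with $\Delta\le s$ is $O(\int\Gamma)$. For $\Delta>s$, use Lemma 4(ii) and $\int_0^\Delta\Delta(2s/\Delta)^4ds/s^2=O(1)$. Both parts are $O(\Psi)$.

*Case $r>2|y-m|$.* If $\rho_y(v)>r$, then $\rho(v)>r/2$ and $\rho_y(v)\le2\rho(v)$. Thus $T_y(r)\le T(r/2)$, and
$$w\le Q\min\{1,T(r/2)\}.$$

Fix $r$ and put $s_0=e^{-K}r$. The relevant pairs $(y,s)$ have $|y-m|<r/2$ and $s\ge s_0$, so their total $\nu$-measure is $e^K$. Define
$$k_\pm=|F(m\pm s_0)|,\qquad z_+=x(k_++2K),\qquad z_-=x(-k_--2K),$$
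with $x(\infty)=N$ and $x(-\infty)=0$. Four groups cover these pairs.

1. The pairs with $|y-m|\le s_0$ have measure at most $2$.

2. The pairs with $y\in[z_+,z_++s]$ or $y\in[z_--2s,z_-)$ have measure at most $\int_{s_0}^\infty\min(3s,r)\,ds/s^2\le3K+1$.

3. Consider the pairs with $y\in(m+s_0,z_+)$ or $y\in[z_-,m-s_0)$. On either side, $y$ ranges over an interval in $[0,N)$ with endpoints $\alpha\le\alpha'\le\alpha+r$, on which $f\le F\le f+2K$ for some $f$. We have
$$\int_{s_0}^\infty Q\,\frac{ds}{s^2}\le\min\Big\{\frac1{s_0},\frac6B\Big\}\le\frac7{B+s_0}.$$
Put $\Phi(y)=\int_y^{\alpha'}e^{-F/2}+s_0e^{-f/2-K}$. Then $e^{F(y)/2}\Phi(y)\le B+s_0$, so
$$\int_\alpha^{\alpha'}\frac{dy}{B+s_0}\le\int_\alpha^{\alpha'}\frac{-\Phi'}{\Phi}\,dy=\ln\frac{\Phi(\alpha)}{\Phi(\alpha')}\le\ln(1+e^{2K}).$$
Hence $\int Q\,d\nu=O(K)$ on this group.

4. If $y>z_++s$, then $w\le1/U_-\le e^{-k_+-2K}$. If $y<z_--2s$, then $w\le1/U_+\le e^{-k_--2K}$.

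For this value of $r$ we obtain
$$\int w\,d\nu\le O(K)\min\{1,T(r/2)\}+e^{-K}\big(e^{-k_+}+e^{-k_-}\big).$$
The first term integrates over $b$ to $O(K\Psi)$. Since $db=Le^K\,ds_0$, the second integrates to $L\int e^{-|F|}$, which is $O(\Psi)$ by (7).

By Lemma 6, the expected width is $O(K\beta e^K)\,\mathrm{OPT}(D)$. Substituting (1) proves part (a). ∎

### A.6 Proof of Theorem 5

Every valid $\epsilon$-DP mechanism has expected width at least $\mathrm{OPT}(D)$. So it suffices to prove a ratio $\Omega((\beta A^8)^{-1/7})$.

Let $j\ge1$ be the largest integer for which $q=e^{\epsilon j/4}$ satisfies $q^7\le1/(1100A\beta)$. If there is none, then $G=O(1)$ and we are done. Put $M=\lceil q\rceil\ge2$, $N=M^2$ and $n=4j+1$.

Let $D^\circ$ have $j$ records at $0$, $j$ at $M$, and $2j+1$ at $N$. Its median is $N$. For each integer $0\le z<M$, form $D_z$ by moving $j$ records from $N$ to $z$ and another $j$ from $N$ to $z+1$. Then $D_z$ has median $z+1$ and is at distance $2j$ from $D^\circ$.

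*The benchmarks on $D_z$.* We have $|F|=\epsilon/2$ on $[z,z+1)$, and $|F|\ge\epsilon(j-\frac12)$ on the rest of $[0,M)$. On $[M,N)$ we have $F=\epsilon(2j-\frac12)$. Therefore
$$\mathrm{err}(D_z)\le e^{1/4}\Big(\tfrac12+e^{1/4}\big(M^2q^{-2}+N^2q^{-4}\big)\Big)\le34 .$$
Theorem 1 with the fixed centre $o=0$ is a valid mechanism. By (4) and $q^7\le1/\beta$,
$$\mathrm{OPT}(D_z)\le2e^3\Big(M+\frac N{2\beta q^8}\Big)\le\frac{3e^3N}{\beta q^8}.$$

*Some $D_z$ receives a wide interval.* Suppose the expected width is at most $N/8$ on every $D_z$. By Markov's inequality and validity, with probability at least $1/4$ on $D_z$ all of the following hold:
$$|o-z-1|\le136A,\qquad u-l<N/2,\qquad z+1\in[l,u].$$
Since $z+1\le N/2$, such an interval misses $N$.

On $D^\circ$, each of these $M$ events has probability at least $e^{-2\epsilon j}/4=q^{-8}/4$. Any output belongs to at most $273A$ of them. The failure probability on $D^\circ$ is thus at least $q^{-7}/(1092A)>\beta$, a contradiction.

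So on some $D_z$, the ratio of expected width to $\mathrm{OPT}$ exceeds $\beta q^8/(24e^3)$. By maximality of $j$, we have $q\ge e^{-1/4}(1100A\beta)^{-1/7}$. The ratio is therefore $\Omega((\beta A^8)^{-1/7})$. ∎

## B Utility Analysis

We compare with PostRI on datasets of distinct records. Fix $\epsilon$ and $\beta$, and let $N\to\infty$ with odd $n\approx\sqrt N$. Let $D(k)$ place $2k+1$ records at consecutive integers around $N/2$. It divides the others equally between consecutive integers at the two ends of the domain.

**Claim 1.** For any fixed budget split and $k=\lceil\epsilon^{-1}\ln(N/\beta)\rceil$, PostRI's expected width on $D(k)$ is $\Omega(N/\log N)\cdot\mathrm{OPT}(D(k))$.

*Proof.* Applying (4) with the centre fixed at the middle record gives $\mathrm{OPT}(D(k))\le2e^3(k+1)$.

The correctness proof in [1, Appendix A.2] shows the following with probability at least $1-\beta$. PostRI's interval contains the median, and it contains at least $\gamma_1=(2/\epsilon_1)\ln(N/\beta_1)$ records on each side of $o$. Here $\epsilon_1\le\epsilon$ and $\beta_1\le\beta$ are the parameters of its first stage. Since $2\gamma_1>2k+1$, the interval reaches an end group and has width at least $N/3$. ∎

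**Claim 2.** For the default equal split and $k=\lceil4\epsilon^{-1}\ln N\rceil$, PostRI's expected median error on $D(k)$ is $\Omega(N)\cdot\mathrm{err}(D(k))$.

*Proof.* With budget $\epsilon$, points outside the middle group have weight at most $N^{-2}$, so $\mathrm{err}(D(k))=O(1)$. With budget $\epsilon/2$, each point of the two gaps has weight $\Theta(1/N)$, and the total weight is $\Theta(1)$. The expected error is then $\Omega(N)$. ∎

**The figures in Section 4.** With $\beta$ split equally, PostRI's target radius is
$$4\ln(2\cdot10^{10})+4\ln(5\cdot10^9)+4\approx188.$$
For Theorem 1 with budget $1/2$, we have $\rho_o(v)\le|o-m|+2(v+\frac14)_+$. With $a=\ln50$, this gives $b_o^*\le|o-m|+2\ln50$. By Lemma 2(i), $\Pr[b>r]\le\frac12(Lb_o^*/r)^a$ for $r\ge Lb_o^*$. Hence
$$\mathbb E[b\mid o]\le e^{2/a}\Big(1+\frac1{2(a-1)}\Big)b_o^*\le1.96\,\big(|o-m|+7.83\big).$$
The first stage has $\mathbb E|o-m|<4.03$, so $\mathbb E\,b<24$.

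## C Related Work

The closest works are [1] and [2]. The problem is due to Sun, Dong and Yi. The term RI, the emphasis on preserving median accuracy, and the idea of selecting one radius after the median are due to Humphries et al. Both papers measure error in ranks, and neither proves a comparison with the best valid interval on each dataset.

Asi and Duchi [5] study instance optimality of point estimates against unbiased and local minimax benchmarks. Their general guarantees allow a logarithmic factor in $\epsilon$; see also [6, 7]. Validity restricts our competitors much as unbiasedness restricts theirs, but our comparison keeps the same $\epsilon$.

Private confidence intervals for population parameters also account for sampling error [8–11]. Awan and Slavković [8] obtain exactly optimal tests for binomial data. Lemma 3 is a form of the known testing constraint behind that result.

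Several of our tools have earlier sources. The exponentially discounted suprema follow the idea of smooth sensitivity [12]. Clipping a density and solving for a normalizing constant appears in locally private sampling [13]. The identity between expected length and integrated inclusion probability, used in Lemma 6, is Pratt's [14]. The proof of Theorem 5 is a packing argument in the style of Hardt and Talwar [15].
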